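# Three Linear-Algebraic Conditions Determine Which Arithmetic Multi-Join Queries Have Small Linear Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear sketches can estimate the cardinality of a multi-join while its relations are streamed, with an error proportional to the product of the norms of their frequency tensors. The standard multi-join sketches depend on equality predicates, because they give matching values the same hash. In this work, we consider queries whose predicates are arbitrary homogeneous linear equations between integer attributes, such as $R.a+S.b=T.c$. We prove a dichotomy for every fixed query of this kind and every fixed choice of an $\ell_p$ norm for each relation. For attribute values bounded by $n$, either $(\epsilon^{-1}\log n)^{O(1)}$ counters give error $\epsilon$ times the product of the norms, or every linear sketch needs $n^{\Omega(1)}$ counters for some constant $\epsilon$. Apart from Cartesian products, three conditions on the norms and the solution space decide which case holds. The first case includes convolutions, cross-correlations and four-term progressions, with suitable norms. The second includes a chain of two cross-correlations. The bounds count real-valued counters in the general turnstile model and do not address running time.

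## 1 Introduction

Many systems must answer queries about data that arrives too quickly to be stored. Linear sketches suit this setting: they use little memory, support deletions, and can be built separately for each relation. One of their main uses is cardinality estimation, on which query optimizers depend.

The AMS sketch [1] estimates the size of a two-way equi-join [2], and Dobra et al. [9] extended it to acyclic multi-joins. Heddes, Nunes, Givargis and Nicolau [11] obtained the same guarantee with the update time of the Count sketch [5], by convolving the sketches of attribute values. They later covered cyclic queries [12]. For a fixed query, these methods use $O(\epsilon^{-2})$ counters and have error $\epsilon\prod_k\|F_k\|_2$, where $F_k$ is the frequency tensor of the $k$-th relation.

It is natural to ask how far such a guarantee extends. The two operations at the center of [11] are themselves joins. The predicate $R.a+S.b=T.c$ tests $T$ against the convolution of $R$ and $S$. Read differently, it evaluates the cross-correlation of $S$ and $T$ at the lags stored in $R$. Such predicates arise when a start time and a duration must match an end time, or when amounts must balance. A shared sign function does not handle them, since no two relations need hold the same value.

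We determine which joins defined by linear equations have small linear sketches, for every choice of $\ell_p$ norms (Theorem 3.1). Two necessary conditions are easy to anticipate: no exponent may exceed two, and the product of the norms must bound the join size. For equi-joins, nothing else is needed. With arithmetic, exactly one more obstruction appears. It occurs when the other relations can both shift and modulate a value on which two relations must agree.

When this obstruction is absent, we construct a sketch of polylogarithmic size. The main step shows that, after the parts resembling equality are removed, only a small family of linear statistics of each relation affects the join size (Theorem 3.2). The query is fixed throughout, and the exponents in our bounds depend on it and on the norms.

## 2 Background

This section gives the model and the published results that we use. Table 1 lists the notation. Constants in $O(\cdot)$ depend only on the query and the norms, and $n\ge3$.

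**Table 1: Notation**

| Symbol | Definition |
|---|---|
| $F_1,\dots,F_r$ | Frequency tensors |
| $p_k$, $\theta_k=1/p_k$ | Norm exponent and weight of relation $k$ |
| $V$ | Solution space of the predicates |
| $L_k$ | Projection onto the attributes of relation $k$ |
| $\sigma(U)$ | Slack of a subspace $U$ |
| $H$, $I$ | Entropy and mutual information, in nats |

### 2.1 Streaming data and linear sketching

Relation $k$ has $w_k$ attributes, and its tuples lie in the *box* $\{-n,\dots,n\}^{w_k}$. As in [11], an update adds any real number to one entry of $F_k$.

A linear sketch of size $m$ stores $\Pi_kF_k$ for each $k$. The real matrices $\Pi_k$ have $m$ rows and are drawn jointly, independently of the data. The estimate may be any measurable function of the matrices and the counters. The median of $O(\log(1/\beta))$ independent estimates reduces a failure probability of $1/3$ to $\beta$.

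### 2.2 Arithmetic joins

An *arithmetic join* of $r\ge2$ relations is specified by homogeneous linear equations with integer coefficients among the $w=\sum_kw_k$ attributes. Let $V\subseteq\mathbb Q^w$ be their solution space. With each $F_k$ extended by zero, the cardinality is
$$Z(F)=\sum_{x\in V}\prod_{k=1}^rF_k(L_kx).$$
Given $p_1,\dots,p_r\in[1,\infty]$, a sketch has *error $\epsilon$* if, for every database,
$$\Pr\Big[\,|\hat Z-Z(F)|\le\epsilon\prod_k\|F_k\|_{p_k}\Big]\ge\frac23.$$

We set aside two trivial cases. A relation with $L_kV=0$ only contributes the factor $F_k(0)$, so we assume there is none. A *Cartesian* query, meaning $V=\bigoplus_kL_kV$, is answered exactly with one counter per relation.

### 2.3 Count sketch and precision sampling

For a vector $f$ of length $M$, the Count sketch with $O(\gamma^{-2}\log M)$ counters recovers all coordinates within $\gamma\|f\|_2$, with probability $0.99$ [5]. For $1\le p\le2$, a constant number of counters estimates $\|f\|_p$ within a factor of two, with any constant confidence [13].

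We also use a form of the precision sampling lemma of Andoni, Krauthgamer and Onak [3].

**Lemma 2.1.** *For every $\epsilon\in(0,1)$ there are $\gamma=\Theta(\epsilon^4)$ and an estimation rule with the following property. Let $\sum_c|a_c|\le1$, and let the $u_c$ be independent and uniform in $(0,1)$. With probability $0.9$ over $u$, the rule returns $\sum_ca_c$ within $\epsilon$ when given $u$ and any numbers $\hat a_c$ with $|\hat a_c-a_c|\le\gamma u_c$.*

*Proof.* See Appendix C. ∎

### 2.4 Bounding the join size

A *system* consists of a finite-dimensional rational space $V$, linear maps $L_k$ on $V$, and weights $\theta_k\in[0,1]$. The *slack* of a subspace $U$ is
$$\sigma(U)=\sum_k\theta_k\dim L_kU-\dim U.$$
The system is *bounded* if no subspace has negative slack. A subspace with zero slack is *tight*.

The quotient $V/U$ is a system whose maps are the $L_k$ taken modulo $L_kU$. In it, $U'/U$ has slack $\sigma(U')-\sigma(U)$. Hence the quotient of a bounded system by a tight subspace is bounded.

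**Theorem 2.2 (Discrete Brascamp–Lieb inequality).** *In a bounded system, all finitely supported functions $F_k$ satisfy*
$$\sum_{x\in V}\prod_k|F_k(L_kx)|\le\prod_k\|F_k\|_{1/\theta_k}.$$

*Proof.* See Christ et al. [6], building on Bennett et al. [4]. Apply their result to the lattice generated by any finite subset of $V$. ∎

In particular, every finite $S\subseteq V$ and every finitely supported random vector $X$ in $V$ satisfy
$$|S|\le\prod_k|L_kS|^{\theta_k},\qquad\delta(X):=\sum_k\theta_kH(L_kX)-H(X)\ge0.\tag{1}$$
The second inequality follows from Jensen's inequality, taking $F_k$ to be the $\theta_k$-th power of the law of $L_kX$.

### 2.5 Other related work

The closest results are the equi-join sketches [9, 11, 12]. Das, Gehrke and Riedewald [8] sketch spatial joins through dyadic decompositions. Kallaugher, Kapralov and Price [14] bound the sketching complexity of counting subgraphs and subhypergraphs, which is an equi-join problem.

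Crouch and McGregor [7] combine the Fourier transform with $\ell_p$ sampling to detect periods and cyclic shifts. We use their idea to handle cross-correlation.

Our analysis also draws on additive combinatorics [17]. Splitting a system along a tight subspace comes from [4], and the entropy calculations are in the style of [10]. Lemma B.1 is related to Tao's description of structured functions through shifts with lower-order coefficients [16]. We are not aware of an earlier classification of sketch sizes for arithmetic joins.

## 3 Method

### 3.1 Key insight for handling arithmetic

Consider the equi-join of two copies of a set. It is large for every set, so the two sketches must coordinate their randomness to detect agreement.

Now consider the join $R(a),S(a+b),T(a+2b),U(a+3b)$ on sets of size $N$. Its size can approach $N^2$ only if the sets have additive structure, and such structure has a short description. Each sketch can therefore record the relevant structure of its own relation, without coordination. This remains possible when another relation supplies an unknown offset.

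A general query mixes these two behaviors. The first corresponds to a pair of nested tight subspaces whose dimensions differ by one.

**Definition 3.1.** A bounded system is *rigid* if it has no tight subspaces $U\subset U'$ with $\dim U'=\dim U+1$.

Such a one-dimensional step can still be handled in two situations. If two relations can compute the same value, they can sample it together. If they see it up to an unknown shift, they can sample its Fourier frequency together. We remove both kinds of steps and require the rest to be rigid.

### 3.2 General formulation by example

Consider the query
$$R_1(t),\ R_2(c),\ R_3(c+t),\ R_4(a),\ R_5(a+b),\ R_6(a+2b),\ R_7(a+3b+t),$$
with $p_1=1$ and all other exponents equal to two. The direction $c$ affects only $R_2$ and $R_3$, so we transform it to the Fourier domain. The value $t$ can be sampled from $R_1$. What remains is the plane of $(a,b)$. It is tight and all its lines have positive slack, so it is rigid.

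**Definition 3.2.** Let $V_0$ be the sum, over all pairs $j\ne k$ with $p_j=p_k=2$, of the spaces
$$\{x\in V:L_\ell x=0\text{ for all }\ell\notin\{j,k\}\}.$$
Put $C_k=\ker L_k+V_0$, with kernels taken in $V$, and
$$V_1=\bigcap_{j\ne k}(C_j+C_k)\ \cap\bigcap_{k:\,p_k=1}C_k.$$
The *core* of the query is the system $V_1/V_0$.

Call a linear form on $V/V_0$ *shared* if two relations can each compute it, or if one relation with exponent one can compute it. The core is the common kernel of the shared forms. In the example, $V_0$ is the $c$-axis and $V_1=\{t=0\}$.

*Initialization.* We fix finitely many shared forms whose common kernel is the core. We attach independent uniform numbers to their values, to the Fourier frequencies, and to the entries of each transformed relation.

*Sketching.* Relation $k$ is Fourier transformed along $L_kV_0$. Each entry is multiplied by $u^{-\theta_k}$ for every number $u$ attached to it, and the result is stored in a Count sketch. The composition is linear. Appendix C specifies the independent repetitions at each stage.

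*Inference.* For each choice of frequencies and shared values, we estimate the join over the corresponding coset of the core. Precision sampling then adds these estimates.

### 3.3 Analysis

**Theorem 3.1.** *Fix an arithmetic join that is not Cartesian and has $L_kV\ne0$ for all $k$. Fix $p_1,\dots,p_r\in[1,\infty]$, and consider the conditions:*

1. *$p_k\le2$ for all $k$;*
2. *$\sigma(U)\ge0$ for every subspace $U\subseteq V$;*
3. *there are no tight subspaces $V_0\subseteq U\subset U'\subseteq V_1$ with $\dim U'=\dim U+1$.*

*If all three hold, then for every $\epsilon\in(0,1)$ there is a linear sketch of size $(\epsilon^{-1}\log n)^{O(1)}$ with error $\epsilon$.*

*Otherwise there is $\epsilon_0>0$ such that every linear sketch with error $\epsilon_0$ has size $n^{\Omega(1)}$. If only condition 3 fails, the size is $\Omega(\sqrt n)$.*

*Proof.* The upper bound is in Appendix C and the lower bounds are in Appendix D. ∎

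**Table 2: Consequences of Theorem 3.1 for small constant error**

| Query | Exponents | Reason | Size |
|---|---|---|---|
| $R(a),S(b),T(a+b)$ | $\frac32,\frac32,\frac32$ | rigid core | polylog |
| $R(a),S(b),T(a+b)$ | $1,2,2$ | zero core | polylog |
| $R(a),S(b),T(a+b)$ | $2,2,2$ | condition 2 fails | $n^{\Omega(1)}$ |
| $R_1(t),R_2(a),R_3(a+b),R_4(a+2b),R_5(a+3b+t)$ | $1,2,2,2,2$ | rigid core | polylog |
| $R_1(t),R_2(a),R_3(a+t),R_4(b),R_5(b+a)$ | $1,2,2,2,2$ | condition 3 fails | $\Omega(\sqrt n)$ |

The last two queries each have five one-column relations and two equations, and the same product of norms bounds both. Their sketch sizes nevertheless differ exponentially.

The upper bound rests on the following result. A *response* at relation $k$ is a function on its box of the form
$$G(y)=\sum_{x:\,L_kx=y}\ \prod_{j\ne k}F_j(L_jx),$$
where the $F_j$ are real functions on their boxes with $\|F_j\|_{p_j}\le1$. The join size is then $\langle F_k,G\rangle$.

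**Theorem 3.2.** *Fix a rigid system with $r\ge2$ maps $L_j:V\to\mathbb Q^{w_j}$ and weights in $[1/2,1]$. Suppose $\theta_k<1$, and let $1/q=1-\theta_k$. For every $\epsilon\in(0,1)$, the responses at $k$ have an $\epsilon$-net in $\ell_q$ of size $\exp\big((\epsilon^{-1}\log n)^{O(1)}\big)$.*

*Proof.* See Appendices A and B. ∎

### 3.4 Range and band predicates

Inequalities can be added to a query, and their thresholds need not be known during sketching.

**Corollary 3.3.** *Suppose conditions 1–3 hold, and fix finitely many integer linear forms $\ell_1,\dots,\ell_s$ in the attributes. There is a sketch of size $(\epsilon^{-1}\log n)^{O(1)}$, with constants also depending on these forms, that has error $\epsilon$ for the join restricted by $\ell_i(x)\in J_i$ for all $i$. The intervals $J_i$ may be supplied at inference time, independently of the sketch.*

*Proof.* See Appendix C. ∎

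## 4 Conclusion

We have classified the arithmetic joins that admit small linear sketches under an error proportional to a product of $\ell_p$ norms. The guarantee known for equi-joins extends to every query satisfying three linear-algebraic conditions, and every other nontrivial query needs polynomially many counters.

This work is theoretical. Its sketches assume access to their random matrices, and inference uses exhaustive search. It remains open whether the same queries admit the fast updates and inference that [11] provides for equi-joins. Our lower bounds concern linear sketches of real frequencies and leave nonlinear synopses open.

## A The structure of large rigid joins

Let $U$ be a tight subspace of a bounded system, and use bars for the quotient by $U$. The chain rule gives
$$\delta(X)=\delta(\bar X)+\delta(X\mid\bar X)+\sum_k\theta_kI(L_kX;\bar X\mid\bar L_k\bar X).\tag{2}$$
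Every term on the right is nonnegative.

Slack takes finitely many values. We can therefore fix $0<\eta\le1/(1+\dim V)$ such that every subspace of positive slack keeps nonnegative slack when all weights are multiplied by $1-\eta$.

**Lemma A.1.** *Let $W$ be a bounded system, let $\lambda,\tau\ge0$, and let $Y$ be a finitely supported random vector in $W$. If $H(\pi Y)\ge\lambda\dim\pi W-\tau$ for every linear map $\pi$, then*
$$\delta(Y)\ge\lambda\sigma(W)-r\tau\dim W.$$
*The same holds with all entropies conditioned on a variable $T$, provided that $Y$ lies in a coset of $W$ determined by $T$.*

*Proof.* We use induction on $\dim W$, the zero space being trivial. Let $t\in(0,1]$ be least such that the weights $t\theta_k$ give a bounded system. Write $\delta_t$ and $\sigma_t$ for these weights. Some nonzero $W'$ has $\sigma_t(W')=0$. By (2) and induction on $W/W'$,
$$\delta_t(Y)\ge\lambda\sigma_t(W)-r\tau(\dim W-1).$$
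Now add $(1-t)\sum_k\theta_kH(L_kY)$ and apply the hypothesis to each $L_k$. For the conditional version, subtract a base point determined by $T$ and use the same argument. ∎

For the rest of Appendices A and B, the system is rigid and its weights lie in $[1/2,1]$. Its quotients by tight subspaces are also rigid.

**Lemma A.2.** *Let $U$ be a minimal nonzero tight subspace. Put $d=\dim U$, $d_k=\dim L_kU$ and $\lambda=H(X\mid\bar X)/d$. Then:*

* *(a) At least two $d_k$ are positive, and $\dim(L_j,L_k)U=d_j+d_k$ for $j\ne k$.*
* *(b) $H(\pi X\mid\bar X)\ge\lambda\dim\pi U-\delta(X)/\eta$ for every linear map $\pi$.*
* *(c) Both $H(L_kX\mid\bar X)$ and $H(L_kX\mid\bar L_k\bar X)$ equal $\lambda d_k+O(\delta(X))$.*

*Proof.* (a) If only $d_k$ were positive, then $\theta_k=1$ and $d_k=d$. Every line of $U$ would be tight, contradicting rigidity.

If the dimension formula failed, some nonzero form on $U$ would factor through both $L_j$ and $L_k$. Its kernel would have slack at most $1-\theta_j-\theta_k\le0$. It would thus be a tight hyperplane of $U$, again contradicting rigidity.

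(b) Suppose $s=\dim\pi U\ge1$. On $U$, give $L_k$ weight $(1-\eta)\theta_k$ and give $\pi$ weight $\eta d/s$. The space $U$ remains tight. Its proper nonzero subspaces had positive slack, so the new system is bounded. By (1) and (2),
$$\lambda d\le(1-\eta)(\lambda d+\delta(X))+\frac{\eta d}sH(\pi X\mid\bar X),$$
which gives (b).

(c) Part (b) gives a lower bound on each $H(L_kX\mid\bar X)$. Their weighted sum is at most $\lambda d+\delta(X)$, and $\sum_k\theta_kd_k=d$, so the upper bounds follow. The two entropies in (c) differ by a mutual information that appears in (2). ∎

**Lemma A.3.** *For $j\ne k$, we have $I(L_jX;L_kX)=O(\delta(X))$.*

*Proof.* If no nonzero subspace is tight, applying (1) with weights $(1-\eta)\theta_k$ gives $H(X)\le\delta(X)/\eta$. Otherwise, take $U$ as in Lemma A.2. Then
$$H(L_jX,L_kX)\ge H(\bar L_j\bar X,\bar L_k\bar X)+H(L_jX,L_kX\mid\bar X).$$
Apply induction on the dimension to the first term, and parts (a) and (b) to the second. By (c), the sum is at least $H(L_jX)+H(L_kX)-O(\delta(X))$. ∎

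We need two standard facts about a finite set $S$ in an abelian group, for $K\ge2$ [17].

* **Balog–Szemerédi–Gowers.** If $x_1-x_2=x_3-x_4$ has at least $|S|^3/K$ solutions in $S$, then some $S'\subseteq S$ has $|S'|\ge|S|/K^{O(1)}$ and $|S'-S'|\le K^{O(1)}|S'|$.
* **Plünnecke–Ruzsa.** If $|S-S|\le K|S|$, then the iterated sumsets satisfy $|aS-bS|\le K^{a+b}|S|$.

Under the second hypothesis, let $B=aS-aS$ for a fixed $a\ge1$. Every linear map $\pi$ satisfies
$$\frac{|S|}{|\pi S|}\le|B\cap\ker\pi|\le K^{O(1)}\frac{|S|}{|\pi S|},\qquad|\pi B|\le K^{O(1)}|\pi S|.\tag{3}$$
Indeed, $S$ has a $\pi$-fiber of size at least $|S|/|\pi S|$, and both $|B\cap\ker\pi|\,|\pi S|$ and $|\pi B|\,|S|/|\pi S|$ are at most $|B+S|$.

**Lemma A.4.** *Let $S\subseteq V$ be finite and nonempty, and let $K\ge2+\log|S|$. If $|S|\ge K^{-1}\prod_k|L_kS|^{\theta_k}$, then some $S'\subseteq S$ has $|S'|\ge|S|/K^{O(1)}$ and $|S'-S'|\le K^{O(1)}|S'|$.*

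*Proof.* We use induction on $\dim V$. If no nonzero subspace is tight, then (1) gives $|S|\le(K|S|)^{1-\eta}$, and a single point suffices. Otherwise, take $U$ as in Lemma A.2.

*Step 1: the quotient.* Classify the points $\bar x\in\bar S$ by the following $r+1$ numbers, each rounded down to a power of two: the size of the fiber of $S$ over $\bar x$, and the size of the fiber of $L_kS$ over $\bar L_k\bar x$ for each $k$. Some class $\bar T$ carries a $K^{-O(1)}$ fraction of $S$.

Let $n_k$ be the rounded fiber size of $L_kS$ in this class. Then $|\bar L_k\bar T|\le|L_kS|/n_k$. By (1), each fiber of $S$ over $\bar T$ has size at most $\prod_k(2n_k)^{\theta_k}$. Hence $\bar T$ satisfies the hypothesis of the lemma with $K^{O(1)}$ in place of $K$.

Apply induction to $\bar T$, and replace $S$ by the part lying over the resulting subset. This loses a factor $K^{O(1)}$ in size and gives $|\bar S-\bar S|\le K^{O(1)}|\bar S|$.

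Let $X$ be uniform on $S$, and write $\lesssim$ for inequality up to an additive $O(\log K)$. Then $\delta(X)\lesssim0$ and $H(\bar X)\gtrsim\log|\bar S|$.

*Step 2: differences within a kernel.* Choose $j$ with $d_j>0$. Let $X'$ be a conditionally independent copy of $X$ given $L_jX$, and put $Y=X'-X$. We claim that
$$I(X;Y)\lesssim0.\tag{4}$$

The vector $\bar Y$ lies in $(\bar S-\bar S)\cap\ker\bar L_j$. By (3), $H(\bar Y)\lesssim H(\bar X\mid\bar L_j\bar X)$. By (2),
$$H(\bar Y\mid X)=H(\bar X\mid L_jX)\gtrsim H(\bar X\mid\bar L_j\bar X).$$
Therefore $I(X;\bar Y)\lesssim0$.

Given $\bar Y$, the vector $Y$ lies in a coset of $W=U\cap\ker L_j$. For every linear $\pi$, Lemma A.2 gives
$$H(\pi Y\mid\bar Y)\ge H(\pi Y\mid X,\bar Y)=H(\pi X,L_jX\mid\bar X)-H(L_jX\mid\bar X)\gtrsim\lambda\dim\pi W.\tag{5}$$
It also gives $\dim L_kW=d_k$ for $k\ne j$. Define
$$E=\sum_{k\ne j}\theta_k\big(H(L_kY\mid\bar Y)-\lambda d_k\big).$$

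Since $W$ is a proper subspace of $U$, it is bounded for the weights $(1-\eta)\theta_k$. Lemma A.1 yields
$$H(Y\mid\bar Y)-\lambda\dim W\lesssim(1-\eta)E.$$
Combining this with $I(X;\bar Y)\lesssim0$ and with (5) for the identity map, we obtain
$$I(X;Y)\lesssim(1-\eta)E.\tag{6}$$

For the opposite direction, $L_kX$ and $\bar Y$ together determine $\bar L_k\bar X'$. So
$$H(L_kY\mid L_kX,\bar Y)\le H(L_kX'\mid\bar L_k\bar X')\lesssim\lambda d_k,$$
and hence $I(L_kX;Y)\gtrsim H(L_kY\mid\bar Y)-\lambda d_k$. Since $\delta(X\mid Y)\ge0$,
$$E\lesssim\sum_k\theta_kI(L_kX;Y)\le I(X;Y)+\delta(X).$$
Together with (6), this proves (4).

*Step 3: combining two kernels.* Choose $k\ne j$ with $d_k>0$. Construct $X''$ from $L_kX$ in the same way, independently of $X'$ given $X$. Put $Y'=X''-X$. Conditional independence and (4) give
$$I(X;Y,Y')\le I(X;Y)+I(X;Y')\lesssim0.$$
Consequently,
$$H(X'\mid X'-X'')\ge H(X\mid Y,Y')\gtrsim\log|S|.$$
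Also, $I(X';X'')\le I(L_jX;L_kX)\lesssim0$ by Lemma A.3.

Take two conditionally independent copies of $(X',X'')$ given $X'-X''$. They solve $x_1-x_2=x_3-x_4$, and their joint entropy is
$$H(X',X'')+H(X'\mid X'-X'')\gtrsim3\log|S|.$$
The Balog–Szemerédi–Gowers theorem completes the proof. ∎

## B Small nets for responses

For $N\ge1$, a *test function* is a function $g$ from a box of fixed dimension to $[-1,1]$ with $\|g\|_2^2\le N$. Our families of test functions are closed under negation.

**Lemma B.1.** *Fix $s\ge2$, and let $K\ge2+\log n$. There is a family $\mathcal N$ of $\exp(K^{O(1)})$ test functions with the following property. Suppose that:*

* *$u$ maps the box to $[-1,1]$, has at most $N$ nonzero entries, and is extended by zero;*
* *$a_1,\dots,a_s$ are independent finitely supported random variables;*
* *$b_i$ is an integer vector determined by $a_i$, and takes each value with probability at most $K/N$;*
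* *$\phi_i(a_1,\dots,a_s)\in[-1,1]$ does not depend on $a_i$.*

*If $\big|\mathbb E\,u(b_1+\dots+b_s)\prod_i\phi_i\big|\ge1/K$, then $\langle u,g\rangle\ge N/K^{O(1)}$ for some $g\in\mathcal N$.*

*Proof.* Let $s=2$. The expectation equals $\langle u,\psi_1*\psi_2\rangle$ for functions with $\|\psi_i\|_1\le1$ and $\|\psi_i\|_2^2\le K/N$. Put $G=(N/K)\,\psi_1*\psi_2$. Then $|\langle u,G\rangle|\ge N/K^2$ and $\|G\|_1\le N$.

By Cauchy–Schwarz and Parseval's identity, the Fourier transform of $G$ has $L_1$ norm at most one. Thus $G$ is an average of cosine waves of amplitude at most one. By Hoeffding's inequality, some average of $O(K^4\log n)$ such waves is within $\gamma=1/(4K^2)$ of $G$ throughout the box. We may take their parameters to have $O(\log(nK))$ bits.

Move each value of this average towards zero by $\gamma$, stopping at zero. The resulting $g$ satisfies $|g|\le|G|\le1$ and $|g-G|\le2\gamma$. It is a test function with $|\langle u,g\rangle|\ge N/(2K^2)$, and it has a description of $K^{O(1)}$ bits.

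Now let $s>2$. Apply Cauchy–Schwarz to remove $\phi_s$, which replaces $a_s$ by two independent copies. With probability at least $1/(2K^2)$ over these copies, the remaining expectation is at least $1/(2K^2)$.

For each such pair, put $h=b_s'-b_s$ and absorb $b_s$ into $b_1$. The function $u_h(y)=u(y)u(y+h)$ then satisfies the hypothesis for $s-1$, with parameter $2K^2$. The set $\mathcal H$ of these differences has at least $N/(2K^3)$ elements, all of length $O(n)$. By induction there are test functions $g_h$ in a small family with
$$\langle u_h,g_h\rangle\ge N/K_1,\qquad K_1=K^{O(1)}.$$

Define matrices on the box by $(M_hv)(y)=g_h(y)v(y+h)$, and let $M$ be their average over $\mathcal H$. Each has operator norm at most one, and different $h$ occupy different entries. Therefore
$$\|M\|_F^2\le N/|\mathcal H|\le2K^3,\qquad\langle u,Mu\rangle\ge N/K_1.$$

An average of $O(\gamma^{-2}\log(2\nu))$ independent copies of a random $\nu\times\nu$ contraction is within $\gamma$ of its mean, in operator norm, with positive probability [18]. Hence some average $\tilde M$ of $O(K_1^2\log n)$ matrices $M_h$ has $\|\tilde M-M\|\le1/(8K_1)$. There are only $\exp(K^{O(1)})$ possible matrices $\tilde M$. Fix a singular value decomposition for each.

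By the Frobenius bound and Weyl's inequality, only $K^{O(1)}$ singular values of $\tilde M$ exceed $1/(4K_1)$. Since $\langle u,\tilde Mu\rangle\ge7N/(8K_1)$, the projection of $u$ onto the corresponding left singular vectors has norm at least $\sqrt N/(2K_1)$. So one of these unit vectors $v$ has
$$|\langle u,v\rangle|\ge\sqrt N/K_2,\qquad K_2=K^{O(1)}.$$

Delete the entries of $v$ whose magnitude exceeds $2K_2/\sqrt N$. Their $\ell_1$ norm is at most $\sqrt N/(2K_2)$. Multiplying the remainder by $\pm\sqrt N/(2K_2)$ gives the required test function. ∎

**Lemma B.2.** *Suppose $\theta_1<1$ and $K\ge2+\log n$. There is a family $\mathcal N$ of $\exp(K^{O(1)})$ test functions with the following property. Let $u$ map the first box to $[-1,1]$ and have at most $N$ nonzero entries. If $|\langle u,G\rangle|\ge N^{\theta_1}/K$ for a response $G$, then $\langle u,g\rangle\ge N/K^{O(1)}$ for some $g\in\mathcal N$.*

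*Proof.* Let $F_2,\dots,F_r$ define $G$. By Theorem 2.2, their entries below $(nK)^{-C}$ can be discarded, for a large constant $C$. Split the remaining entries into dyadic levels, choose the combination of levels with the largest contribution, and rescale.

We obtain functions $|F_k|\le1$ with supports $A_k$ of size at most $N_k$, where $F_1=u$ and $N_1=N$, such that
$$\Big|\sum_x\Phi(x)\Big|\ge\frac R{K^{O(1)}},\qquad\Phi(x)=\prod_kF_k(L_kx),\qquad R=\prod_kN_k^{\theta_k}.\tag{7}$$

Let $S$ be the support of $\Phi$, so $|S|\le R$. Call a subset of $S$ *large* if its size is at least $R/K^{O(1)}$. Lemma A.4 applies to every large subset. If $X$ is uniform on one, then (1) gives
$$\delta(X)=O(\log K),\qquad H(L_kX)=\log N_k+O(\log K).\tag{8}$$

*Step 1: restricting the other relations.* For each $k\ge2$, repeatedly remove from $A_k$ a piece $A$ with $|A|\ge N_k/K^C$ and $|A-A|\le K^CN_k$. There are at most $K^C$ pieces.

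For large enough $C$, fewer than $|\sum_x\Phi(x)|/(2r)$ points of $S$ project into the remainder. Otherwise Lemma A.4, (3) and (8) would supply another piece. We may therefore restrict each $F_k$ with $k\ge2$ to one piece and retain (7), with a larger exponent. Update $\Phi$, $S$ and the $A_k$ accordingly. The function $u$ is unchanged.

*Step 2: covering most of the join.* By Lemma A.4, some large $S_1\subseteq S$ has $|S_1-S_1|\le K^{O(1)}R$. Let $T\subseteq S$ be any large set, and let $X$ and $X'$ be independent and uniform on $S_1$ and $T$. Put
$$\begin{aligned}e&=H(X'-X)-H(X)=I(X';X'-X),\\e_k&=H(L_kX'-L_kX)-H(L_kX)=I(L_kX';L_kX'-L_kX).\end{aligned}$$
Data processing gives $e_1\le e$. Step 1 and (8) give $e_k=O(\log K)$ for $k\ge2$. Applying (1) to $X'-X$ yields
$$e\le\theta_1e+O(\log K).$$
Since $\theta_1<1$, we have $H(X'-X)\le\log R+O(\log K)$. The most likely value of $X'-X$ then gives a translate of $S_1$ containing $R/K^{O(1)}$ points of $T$.

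Starting from $T=S$, remove such intersections until fewer than $|\sum_x\Phi(x)|/2$ points remain. The removed set $S'$ is large and is covered by $K^{O(1)}$ translates of $S_1$. Hence $|S'-S'|\le K^{O(1)}|S'|$.

*Step 3: averaging along the kernels.* Let $B_1=S'-S'$, and let $B_k=B_1\cap\ker L_k$ for $k\ge2$. Take independent $a_k$ uniform on $B_k$. The set $\Omega=S'-B_1-\dots-B_r$ has size at most $K^{O(1)}R$.

The probability that $x-\sum_ka_k\in\Omega$ is one for $x\in S'$. Therefore
$$\Big|\sum_{z\in\Omega}\mathbb E\,\Phi\Big(z+\sum_ka_k\Big)\Big|\ge\Big|\sum_x\Phi(x)\Big|-|S\setminus S'|\ge\frac R{K^{O(1)}}.$$
So one $z$ gives an expectation of magnitude at least $K^{-O(1)}$. For $k\ge2$, the factor $F_k$ in this expectation does not depend on $a_k$.

It remains to check that $L_1a_k$ is spread out. By (8) and Lemma A.3, for $k\ge2$,
$$|L_1S'|\ge N/K^{O(1)},\qquad|(L_1,L_k)S'|\ge NN_k/K^{O(1)}.$$
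For $k\ge2$, (3) shows that each value of $L_1a_k$ has probability at most
$$\frac{|(B_1-B_1)\cap\ker(L_1,L_k)|}{|B_k|}\le K^{O(1)}\frac{|L_kS'|}{|(L_1,L_k)S'|}\le\frac{K^{O(1)}}N.$$
For $k=1$, the probability is at most $|(B_1-B_1)\cap\ker L_1|/|S'|\le K^{O(1)}/N$. Lemma B.1 now applies with $s=r$, after absorbing $L_1z$ into the first summand. ∎

**Proof for Theorem 3.2.** Take $k=1$. By Theorem 2.2, every response has $\|G\|_q\le1$. For $\tau=1,\frac12,\frac14,\dots$, define
$$T_\tau(z)=\operatorname{sign}(z)\min\{\tau,(|z|-\tau)_+\}.$$
These functions are nondecreasing and 1-Lipschitz, and they sum to $z$ on $[-1,1]$. The first $h=O(\log(n/\epsilon))$ of them reconstruct each response within $\epsilon/4$ in $\ell_q$. It thus suffices to partition the responses, for each of these $\tau$, into few classes on which $T_\tau G$ has $\ell_q$-diameter at most $\epsilon/(2h)$.

Put $N=2\tau^{-q}$ and $v_G=T_\tau G/(2\tau)$. Suppose that $\|T_\tau G-T_\tau G'\|_q>\epsilon/(2h)$. The function $u=v_G-v_{G'}$ is bounded by one and has at most $N$ nonzero entries. Monotonicity and the Lipschitz property give
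$$\langle u,G-G'\rangle\ge2\tau\|u\|_2^2\ge2\tau\|u\|_q^q\ge2N^{\theta_1}/K,$$
for some $K=(\epsilon^{-1}\log n)^{O(1)}$. By Lemma B.2, $\langle u,g\rangle\ge2\gamma N$ for some $g\in\mathcal N$, where $\gamma=K^{-O(1)}$.

To classify $G$, start from $v=v_G$. While some $g\in\mathcal N$ has $\langle v,g\rangle\ge\gamma N$, replace $v$ by $v-\gamma g$ and record $g$. Each step decreases $\|v\|_2^2$ by at least $\gamma^2N$, so there are at most $\gamma^{-2}$ steps.

Responses with the same record satisfy $|\langle v_G-v_{G'},g\rangle|<2\gamma N$ for all $g\in\mathcal N$. They therefore meet the diameter requirement. There are $\exp(K^{O(1)})$ combinations of records over all $h$ scales, and one response from each nonempty class forms the net. ∎

## C The upper bound

**Proof for Lemma 2.1.** We treat real and imaginary parts separately. Let $\tau$ be a small multiple of $\epsilon^2$. The sum
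$$\sum_c\operatorname{sign}(a_c)\max\{|a_c|,\tau\}\,\mathbf 1\big(|a_c|\ge\tau u_c\big)$$
has mean $\sum_ca_c$ and variance at most $\tau$. The rule evaluates it with $\hat a_c$ in place of $a_c$.

An indicator can change only if $|a_c|/u_c$ is within $\gamma$ of $\tau$. The probability that this happens for some $c$ is $O(\gamma/\tau^2)$. Otherwise, each selected term changes by at most $\gamma$, and the expected number of selected terms is at most $1/\tau$. Taking $\gamma$ to be a small multiple of $\tau^2$ proves the lemma. ∎

We now consider multilinear forms on complex vectors of length $n^{O(1)}$, with exponents $p_k\in[1,2]$. A form is *normalized* if its magnitude is at most $\prod_k\|F_k\|_{p_k}$.

A family of normalized forms is *sketchable* if, for every $\epsilon$, one sketch of size $(\epsilon^{-1}\log n)^{O(1)}$ estimates any given member within $\epsilon$, with probability $2/3$, on inputs of norm at most one. A complex counter is stored as two real counters, and medians are taken in each part.

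We will use the following bound twice. If $n^{O(1)}$ nonnegative numbers $z_c$ sum to at most one, then, with any desired constant probability,
$$\sum_cz_c/u_c=O(\log n).\tag{9}$$
To see this, condition on all $u_c\ge n^{-C}$ and apply Markov's inequality.

**Lemma C.1.** *A family of normalized forms is sketchable if the responses of each member, at each relation, have $\epsilon$-nets in the dual norm of size $\exp((\epsilon^{-1}\log n)^{O(1)})$, uniformly over the family.*

*Proof.* We first estimate $\sum_yF(y)G(y)$ for $\|F\|_p,\|G\|_q\le1$, where $\theta=1/p=1-1/q$. Store a Count sketch of the vector $F(y)u_y^{-\theta}$. By (9), its $\ell_p$ norm, and hence its $\ell_2$ norm, is $O(\log n)$. With $(\gamma^{-1}\log n)^{O(1)}$ counters, we recover every $F(y)$ within $\gamma u_y^\theta/100$.

With probability $0.99$, all $y$ satisfy $|G(y)|\le(100u_y)^{1-\theta}$. This follows from a union bound when $p>1$ and is immediate when $p=1$. Each product $F(y)G(y)$ is then known within $\gamma u_y$, so Lemma 2.1 applies. The sketch does not depend on $G$.

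Use enough repetitions to estimate the products with every member of each net within $\epsilon$. For each $k$, choose $F_k'$ in the unit ball that agrees with these estimates within $\epsilon$. Such a vector exists, since $F_k$ is one. The product of $F_k-F_k'$ with any response has magnitude at most $4\epsilon$. Replacing the relations one at a time therefore changes the form by at most $4r\epsilon$. ∎

**Lemma C.2.** *Let $J$ be a set of relations with $\sum_{k\in J}\theta_k\ge1$. Partition the entries of each into blocks, using a common index $c$ with $n^{O(1)}$ values. Suppose $\{\Lambda_{z,c}\}$ is sketchable, and $\Lambda_{z,c}$ depends only on block $c$ of the relations in $J$. Then $\{\sum_c\Lambda_{z,c}\}_z$ is sketchable.*

*Proof.* Put $a_c=\Lambda_{z,c}(F)$. Hölder's inequality gives $\sum_c|a_c|\le\prod_k\|F_k\|_{p_k}$, so the sums are normalized.

For $k\in J$, multiply block $c$ by $u_c^{-\theta_k}$. By (9), the scaled relations have norm $O(\log n)$. Apply the given sketch to them, with an accuracy smaller by a polylogarithmic factor and with $O(\log n)$ repetitions.

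This estimates all the values $a_cu_c^{-\sum_{k\in J}\theta_k}$ within $\gamma$. It therefore gives every $a_c$ within $\gamma u_c$, and Lemma 2.1 applies. ∎

**Proof for the upper bound in Theorem 3.1.** We estimate the norms with independent sketches and rescale the counters. It then suffices to prove that $Z$ is sketchable.

Choose a basis $v_1,\dots,v_t$ of $V_0$ from the spaces that define it. Each $v_i$ is nonzero in at most two relations, both of weight $1/2$. Let $I_k=\{i:L_kv_i\ne0\}$. Boundedness gives
$$t\le\sum_k\theta_k\dim L_kV_0\le\frac12\sum_k|I_k|\le t.$$
Thus $V_0$ is tight, each $i$ belongs to exactly two sets $I_k$, and the vectors $(L_kv_i)_{i\in I_k}$ are independent. By condition 3, the core is rigid.

Choose a complement $V'$ of $V_0$, and coordinates for each relation in which
$$L_k\Big(x+\sum_is_iv_i\Big)=\Big(L_k'x,\ (s_i+e_{ki}(x))_{i\in I_k}\Big),\qquad x\in V',$$
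for linear forms $e_{ki}$. The maps $L_k'$ represent the bounded system $V/V_0$, so their common kernel is zero.

The two coordinates with index $i$ must differ by a linear form $e_i(x)$. After scaling coordinates by fixed integers, all tuples and all relevant values $e_i(x)$ are integral and of size $O(n)$. We may therefore impose these equations modulo an integer $P=\Theta(n)$.

Let $\omega=\exp(2\pi\mathrm i/P)$. Orthogonality of characters gives
$$Z(F)=\sum_{\xi\in\mathbb Z_P^t}\ \sum_{x\in V'}\omega^{-\sum_i\xi_ie_i(x)}\prod_k\hat F_k\big(L_k'x,(\xi_i)_{i\in I_k}\big).\tag{10}$$
Here $\hat F_k$ is the unitary Fourier transform in the coordinates $I_k$, with opposite signs in the two relations sharing an index. Only relations with $p_k=2$ are transformed, so all norms are preserved.

Choose shared forms $m_1,\dots,m_s$ whose common kernel is the core. Let $\Lambda_{\xi,c}$ be the part of (10) with a given $\xi$ and with $m_i(x)=c_i$ for all $i$. There are $n^{O(1)}$ nonzero forms of this kind, and each sums over one coset of the core.

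Every linear form on $V'$ is a sum of linear forms in the $L_k'x$. Hence the phase in (10) is a product of factors of modulus one, one for each relation. It follows that $\Lambda_{\xi,c}$ is the join over the core, applied to restricted, translated and modulated relations on boxes of radius $O(n)$. It is normalized by Theorem 2.2.

At a relation with $p_k>1$, Theorem 3.2 supplies the nets required by Lemma C.1, after splitting each input into real and imaginary parts. A relation with $p_k=1$ is constant on cosets of the core. Its responses are supported on one fixed entry and have nets of size $O(\epsilon^{-2})$. Thus $\{\Lambda_{\xi,c}\}$ is sketchable.

Each $c_i$ and each $\xi_i$ indexes blocks in relations of total weight at least one. Applying Lemma C.2 a constant number of times sums over all of them. ∎

**Proof for Corollary 3.3.** Take $P=\Theta(n)$ large enough that the possible values of each $\ell_i$ are distinct modulo $P$. On these values, the indicator of an interval has an expansion $\sum_{\xi\in\mathbb Z_P}c(\xi)\omega^{\xi t}$ with $|c(\xi)|\le b(\xi):=1/\max\{1,|\xi|\}$, where $|\xi|\le P/2$. Note that $\sum_\xi b(\xi)=O(\log n)$.

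The restricted join is therefore a linear combination of unrestricted joins of modulated relations. Sample $(\xi_1,\dots,\xi_s)$ proportionally to $\prod_ib(\xi_i)$, which does not depend on the intervals. Reweighting the sampled term gives an unbiased estimate of magnitude $O(\log^sn)\prod_k\|F_k\|_{p_k}$.

Average $O(\epsilon^{-2}\log^{2s}n)$ samples. Estimate each sampled join with an amplified sketch whose error is a small multiple of $\epsilon/\log^sn$. ∎

## D The lower bounds

We use Gaussian inputs, as is standard for real linear sketches [15]. By averaging, we may fix the sketching matrices. We may also take their rows to be orthonormal.

### D.1 Condition 1 or 2 fails

Let $V^{(k)}=\bigcap_{j\ne k}\ker L_j$, and call relation $k$ *linked* if $V\ne\ker L_k+V^{(k)}$. If no relation is linked, the query is Cartesian.

Take a linked relation $k$, an integer vector $v\in V$ outside $\ker L_k+V^{(k)}$, a subspace $U$, and an integer $b\ge1$. Put
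$$T=\{x\in U\cap\mathbb Z^w:\|x\|_\infty\le b\}.$$
The join of the sets $L_jT$ has size $Z_0=\Omega(b^{\dim U})$, while $|L_jT|=O(b^{\dim L_jU})$.

Let $\beta=Cb$ for a large integer $C$. For $g\in\mathbb R^M$ and an index $i^*$, define
$$F_k=\sum_{i=1}^Mg_i\mathbf 1_{L_k(T+\beta iv)},\qquad F_j=\mathbf 1_{L_j(T+\beta i^*v)}\quad(j\ne k).$$

For integer vectors with $\|x'\|_\infty\le b$, the vector $x'+\beta x''$ satisfies the query's equations only if both $x'$ and $x''$ do. If term $i$ of $F_k$ takes part in the join, it follows that $(i-i^*)v\in\ker L_k+V^{(k)}$, and so $i=i^*$. Hence $Z(F)=g_{i^*}Z_0$. The sketch thus estimates $g_{i^*}$ within
$$O\big(\epsilon\,b^{\sigma(U)}\|g\|_{p_k}\big).\tag{11}$$

Let $g$ be a standard Gaussian vector, with $\pm M^\alpha$ added at a uniform index $i^*$ known to the estimator. The sign is uniform. We choose the parameters as follows.

* **Condition 2 fails.** Take $U$ with $\sigma(U)<0$, $b=\lfloor\sqrt n\rfloor$ and $\alpha=1/4$. Take $M=\lfloor n^c\rfloor$ with $0<c<\min\{1,|\sigma(U)|\}/2$. With high probability $\|g\|_{p_k}=O(M)$, so (11) tends to zero.
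* **Condition 2 holds and $p_k>2$.** Boundedness forces $V^{(k)}=0$, so $k$ is linked. Take $U=0$, $b=1$, $M$ a small multiple of $n$, and $\alpha=\max\{\theta_k,1/4\}<1/2$. With high probability, (11) is $O(\epsilon M^\alpha)$.

In both cases the tuples fit in the boxes. For small constant $\epsilon$, the sketch identifies the sign with probability $2/3-o(1)$.

The two distributions of the observed projection $\Pi g$ have total variation distance at most $M^\alpha\|\Pi e_{i^*}\|_2$. Its average over $i^*$ is at most $M^\alpha\sqrt{m/M}$. Therefore $m=\Omega(M^{1-2\alpha})=n^{\Omega(1)}$. ∎

### D.2 Only condition 3 fails

Take tight subspaces $V_0\subseteq U\subset U'\subseteq V_1$ whose dimensions differ by one. The relations with $L_kU'\ne L_kU$ have total weight one. None has exponent one, because such a relation satisfies $L_kV_1=L_kV_0$. So there are exactly two, say relations 1 and 2, and both have exponent two.

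Let $\mathcal L=U'\cap\mathbb Z^w$ and $d=\dim U'$. Choose a linear form $s$ on $U'$ with kernel $U$ and $s(\mathcal L)=\mathbb Z$. It has three properties.

1. *Both relations compute $s$.* Since their images grow from $U$ to $U'$, we have $s=s_1L_1=s_2L_2$ on $U'$, for linear forms $s_1,s_2$.
2. *The other relations can modulate $s$.* Their common kernel lies in $V_0\subseteq U$. Hence $s=\sum_{k\ge3}s_kL_k$ on $U'$, for linear forms $s_k$.
3. *The other relations can shift $s$.* Since $U'\subseteq\ker L_1+\ker L_2+V_0$, there is an integer vector $a\in\ker L_1$ with $L_2a\in L_2\mathcal L$ and $\kappa:=s_2(L_2a)\ne0$. To find it, decompose a vector of $U'\setminus U$ and clear denominators.

Let $P$ be a prime between $cn$ and $2cn$ for a small constant $c$, and let $\omega=\exp(2\pi\mathrm i/P)$. Take $A,B\in\mathbb C^{\mathbb Z_P}$ and $t,\xi\in\{0,\dots,P-1\}$. For $y\in L_k\mathcal L$ with $\|y\|_\infty\le n/2$, set
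$$F_1(y)=A(s_1(y)),\qquad F_2(y)=\overline{B(s_2(y))},\qquad F_k(y+tL_ka)=\omega^{\xi s_k(y)}\quad(k\ge3).$$
All other entries are zero, and $\omega^z$ means $\exp(2\pi\mathrm iz/P)$. The relations $F_1$ and $F_2$ do not depend on $(t,\xi)$. Complex inputs reduce to $2^r$ real queries, which changes the error and the sketch size by constant factors.

If $x$ contributes to the join, then $L_k(x-ta)\in L_kU'$ for all $k$. This forces $x-ta\in U'$, since otherwise adding it to $U'$ would give slack $-1$. The vectors $z=x-ta$ therefore range over the points of $\mathcal L$ in a convex body. Their number is $T_t=\Theta(n^d)$.

Split these points into $O(n^{d-1})$ segments parallel to a lattice vector on which $s=1$. Each residue of $s(z)$ modulo $P$ then occurs $T_t/P+O(n^{d-1})$ times. Consequently,
$$\frac P{T_t}Z(F)=\sum_{j\in\mathbb Z_P}A(j)\overline{B(j+\kappa t)}\,\omega^{\xi j}+O(c)\,\|A\|_2\|B\|_2.$$
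The same counting argument in $L_1\mathcal L$ and $L_2\mathcal L$, together with $\sigma(U')=0$, gives
$$\prod_k\|F_k\|_{p_k}=O\big(n^d\|A\|_2\|B\|_2/P\big).$$
Thus the sketch estimates $\langle WA,B\rangle$ within $O(c+\epsilon)\|A\|_2\|B\|_2$, where $W$ is the unitary map defined by $(WA)(j+\kappa t)=\omega^{\xi j}A(j)$.

Choose $t$ and $\xi$ uniformly and reveal them to the estimator. Let $A$ and $G$ be independent standard complex Gaussian vectors, and put
$$B=\pm\tfrac12WA+\tfrac{\sqrt3}2G,$$
with a uniform sign. With high probability, $\langle WA,B\rangle=(\pm\frac12+o(1))P$ and $\|A\|_2\|B\|_2=(1+o(1))P$. For small $c$ and $\epsilon$, the sketch therefore identifies the sign with constant advantage.

Its observations are determined by $(t,\xi)$ and two projections $\Pi A$ and $\Pi'B$, each with $O(m)$ orthonormal rows. These are standard Gaussian vectors with cross-covariance $\pm C/2$, where $C=\Pi'W\Pi^*$. Under either sign, their relative entropy with respect to an independent pair is
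$$-\log\det(I-CC^*/4)\le\|C\|_F^2.$$

For large $n$, the integer $\kappa$ is invertible modulo $P$. Parseval's identity then gives $\mathbb E_{t,\xi}|\langle Wv,v'\rangle|^2=1/P$ for all unit vectors $v,v'$. Hence $\mathbb E\|C\|_F^2=O(m^2/P)$. By Pinsker's inequality, the advantage is $O(m/\sqrt P)$. It follows that $m=\Omega(\sqrt n)$. ∎
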